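# Exact second-order minimax estimation of a cumulative distribution function with responses missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a response in $[0,1]$ that is missing at random given a discrete covariate. Gharbi, Jedidi, Khardani and Ouimet (2025) showed that Bernstein smoothing of the inverse probability weighted empirical distribution function, with a degree depending on the unknown law, lowers the mean integrated squared error by a term of order $n^{-4/3}$. We determine how far this error can be lowered by any estimator. Over weighted Sobolev balls of any integer order $r\ge2$, the local minimax risk is the efficiency bound, minus a smoothing gain of order $n^{-2r/(2r-1)}$, plus a cost of order $K/n^2$, where the number $K$ of covariate cells may grow with $n$. Both constants are exact. The lower bound covers estimators that know the propensity scores. It is attained by a single monotone, $[0,1]$-valued estimator that knows neither the propensities nor the smoothness. At every fixed law for which the Bernstein expansion gives a finite nonzero gain, the ratio of our gain to the Bernstein gain tends to infinity. We also find the critical number of cells, of order $n^{(2r-2)/(2r-1)}$, beyond which the efficiency bound cannot be beaten uniformly.

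## 1. Introduction

The empirical cumulative distribution function (CDF) is efficient to first order, and so are many of its smoothed versions. They can be told apart only by the second term in the expansion of their mean integrated squared error (MISE). This term is negative for a well-tuned smoother, and its size measures what smoothing is worth.

When responses are missing at random (MAR), the role of the empirical CDF is taken by its inverse probability weighted (IPW) version. The first-order theory is well understood. The efficiency bound does not depend on whether the propensity scores are known (Robins et al., 1994; Hahn, 1998), and weighting by nonparametrically estimated scores attains it (Hirano et al., 2003). For a covariate with many categories, Zeng et al. (2024) found the minimax rate for a mean up to logarithmic factors. These results do not identify the second-order term of the minimax risk.

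For complete data, second-order gains are known for kernel estimators (Reiss, 1981; Bowman et al., 1998) and for Bernstein estimators (Babu et al., 2002; Leblanc, 2012). Golubev and Levit (1996a,b) developed the second-order minimax theory, with sharp constants and adaptive estimators. Efromovich (2001, 2004) studied related series estimators for direct and biased samples. These papers are the closest precedents for our results, and the rate and Pinsker-type form of our smoothing gain go back to Golubev and Levit. To our knowledge, no such theory is available under MAR.

The second-order result available under MAR is that of Gharbi et al. (2025). For a fixed number of cells and a fixed smooth law, their Corollary 9 gives, in the notation of Sections 2 and 3,

$$
\mathrm{MISE}[\widehat F_{n,m_{\rm opt}}]=\frac1n\int_0^1\nu^2-\Big(\frac{27\pi^2}{64}\,\frac{A^4}{[F]_2^2}\Big)^{1/3}n^{-4/3}+o(n^{-4/3}).\tag{1.1}
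$$

Here $\widehat F_{n,m}$ is the Bernstein-smoothed IPW estimator with estimated propensities, $m_{\rm opt}$ is the oracle degree, and $0<[F]_2<\infty$. Their data-driven choice of the degree is justified heuristically, and they give no lower bound.

In this paper we replace (1.1) by an expansion that no estimator can improve, and we attain it adaptively (Theorem 5). The expansion is uniform and allows up to $o(n/\log n)$ cells. It contains a positive term with no complete-data counterpart. For the IPW estimator, this term is a relative of the classical post-stratification correction (Cochran, 1977). We show that every estimator must pay it, even with known propensities.

The estimator uses blockwise shrinkage (Efroimovich and Pinsker, 1984; Cavalier and Tsybakov, 2001), which Dalalyan (2005) also used for second-order efficiency in a shift model. The lower bound combines a prior in the style of Pinsker (1980) with the van Trees argument (Gill and Levit, 1995). The additional ingredient is a direction of differentiation that depends on the observed cell counts. It lets one inequality capture both the gain and the cost.

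Section 2 describes the model and the estimator. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

## 2. The setup

Let $Y\in[0,1]$ have CDF $F$ and density $f$. The covariate $X$ takes values in $\{1,\dots,K\}$, with $p_x=\mathsf P(X=x)$. Given $X=x$, the response has CDF $F_x$ and density $f_x$, and we write $\mathsf E_xh=\int hf_x$ and $\mathsf Eh=\int hf$. The response indicator $\delta$ satisfies

$$\mathsf P(\delta=1\mid X=x,Y)=\pi_x .$$

We observe $n$ independent copies $O_i$ of $O=(X,\delta,\delta Y)$. An unsubscripted $\pi$ is the usual constant.

Put $1_y=\mathbf 1_{[0,y]}$. The efficient influence function of $\mathsf Eh$ and the efficiency bound for $F(y)$ are

$$
\varphi_h(O)=\frac{\delta}{\pi_X}\{h(Y)-\mathsf E_Xh\}+\mathsf E_Xh-\mathsf Eh,
$$

$$
\nu^2(y)=\mathsf E\varphi_{1_y}^2=\sum_x\frac{p_x}{\pi_x}F_x(y)\{1-F_x(y)\}+\mathsf{Var}\,F_X(y).
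$$

With $\omega(y)=\sqrt{y(1-y)}$ and $g=\sum_xp_xf_x/\pi_x$, the second-order risk is governed by

$$
A=\frac1\pi\int_0^1\omega g,\qquad D=\sum_{x=1}^K\frac{1-\pi_x}{\pi_x^2}\int_0^1F_x(1-F_x).
$$

Let $N_x$ and $R_x$ be the numbers of units and of respondents in cell $x$. Set $\widehat W_i=N_{X_i}/R_{X_i}$ if $\delta_i=1$, and $\widehat W_i=0$ otherwise. The feasible IPW estimators of $F$ and $A$ are

$$
\widehat F_n(y)=\frac1n\sum_{i=1}^n\widehat W_i1_y(Y_i),\qquad \widehat A=\frac1{\pi n}\sum_{i=1}^n\widehat W_i\,\omega(Y_i).
$$

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and put $a_j=\int Fe_j$ and $\widehat a_j=\int\widehat F_ne_j$. Group the indices into blocks $I_b=\{b^2,\dots,(b+1)^2-1\}$, write $\boldsymbol a_b=(a_j)_{j\in I_b}$, and let

$$
d_b=\sum_{j\in I_b}\frac1{j(j+1)}=\frac1{b^2}-\frac1{(b+1)^2}.
$$

With $b_0=\lceil\log\log n\rceil$ and $b_1=\lceil\sqrt n\,\rceil$, define

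$$
\check F_n=\sum_{j<b_0^2}\widehat a_je_j+\sum_{b=b_0}^{b_1}\Big(1-\frac{\widehat A\,d_b}{n|\widehat{\boldsymbol a}_b|^2}\Big)_+\sum_{j\in I_b}\widehat a_je_j,\tag{2.1}
$$

where a block with $\widehat{\boldsymbol a}_b=0$ contributes zero. Our estimator $F_n^\star$ is the $L^2[0,1]$ projection of $\check F_n$ on the closed convex set of nondecreasing $[0,1]$-valued functions.

**Remark 1.** A polynomial estimate can be had at no asymptotic cost. The Bernstein polynomials of $F_n^\star$ are monotone and $[0,1]$-valued, and they converge to it in $L^2$. The first one within distance $n^{-2}$ has the same MISE up to $O(n^{-2})$.

## 3. Results

**Assumptions.** Fix $\pi_*>0$, $M\ge1$ and a sequence $1\le\ell_n\le n$ with $\ell_n/\log n\to\infty$. Let $\mathcal P_n$ be the set of laws $P$, with any number of cells, such that for every $x$:

- (A1) $\pi_x\ge\pi_*$;
- (A2) $np_x\ge\ell_n$;
- (A3) $\omega f_x\le M$.

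Under these assumptions $A$ is bounded away from $0$ and $\infty$. For the lower bound, choose $c>0$ with $M\int_{\{\omega\le c\}}\omega^{-1}\le1/2$; then $A\ge c/(2\pi)$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|U\|_2=(\mathsf EU^2)^{1/2}$ for a random variable $U$. Thus $\mathrm{MISE}[T]=\mathsf E\|T-F\|^2$. Let

$$[G]_k=\|\omega^kG^{(k)}\|$$

if $G^{(k-1)}$ is locally absolutely continuous on $(0,1)$, and $[G]_k=\infty$ otherwise; also $[G]_0=\|G\|$. The functions $B$ and $V$ of Gharbi et al. (2025) satisfy $4\int B^2=[F]_2^2$ and $\int V=\sqrt\pi A$, which turns their formula into (1.1). Unless a law is declared fixed, the symbols $O$, $o$ and $\ll$ (a synonym for $O$) are uniform over $\mathcal P_n$.

### 3.1. Asymptotic properties of $\widehat F_n$

The unsmoothed estimator shows how the number of cells enters the risk.

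**Proposition 1 (Mean integrated squared error).** *Under (A1)–(A3),*

$$\mathrm{MISE}[\widehat F_n]=\frac1n\int_0^1\nu^2+\frac D{n^2}+o\Big(\frac K{n^2}\Big).$$

**Remark 2.** The logarithm in the condition on $\ell_n$ is needed here. The bias of $\widehat F_n$ is $-\sum_xp_x(1-\pi_x)(1-p_x\pi_x)^{n-1}F_x$ (Zeng et al., 2024, Proposition 2). With equal cells, $\pi_x=1/2$ and $np_x\sim c\log n$ for some $c<1$, the integrated squared bias is $n^{-c+o(1)}$, which exceeds the first-order term.

### 3.2. Asymptotic properties of $F_n^\star$

An oracle inequality with a factor $1+o(1)$ in front of the risk says nothing at second order. In the next result, that factor multiplies only the gain. No differentiability of the densities is required.

**Proposition 2 (Oracle inequality).** *Let $t_b=Ad_b/n$. Under (A1)–(A3),*

$$
\mathrm{MISE}[F_n^\star]\le\mathrm{MISE}[\widehat F_n]-\{1-o(1)\}\,\Omega_n+O(n^{-2}),\qquad \Omega_n=\sum_{b\ge b_0}\frac{t_b^2}{t_b+|\boldsymbol a_b|^2}.
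$$

For a fixed law, this gives a direct comparison with (1.1).

**Corollary 3 (Gain at a fixed law).** *Fix a law with finitely many cells, positive propensities and $[F]_2<\infty$. Put $\mathrm{Gain}_n=n^{-1}\int_0^1\nu^2-\mathrm{MISE}[F_n^\star]$.*

*(i) We have $n^{4/3}\,\mathrm{Gain}_n\to\infty$. More generally, if $[F]_r<\infty$ for an integer $r\ge2$, then $n^{2r/(2r-1)}\,\mathrm{Gain}_n\to\infty$.*

*(ii) If $F$ extends analytically to a neighborhood of $[0,1]$, then $\liminf\,(n\log n)\,\mathrm{Gain}_n>0$.*

Thus the data-driven estimator gains infinitely more than the Bernstein estimator with its oracle degree. It also remains efficient to first order, including when $K$ grows.

**Corollary 4 (Asymptotic normality).** *Under (A1)–(A3),*

$$\int_0^1\mathsf E\Big\{F_n^\star(y)-F(y)-\frac1n\sum_{i=1}^n\varphi_{1_y}(O_i)\Big\}^2dy=o(n^{-1}).$$

*In particular, for a fixed law, $\sqrt n(F_n^\star-F)$ converges in distribution in $L^2[0,1]$ to a centered Gaussian process with covariance $\mathsf E[\varphi_{1_y}\varphi_{1_z}]$.*

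### 3.3. The second-order minimax risk

Fix an integer $r\ge2$ and $L>0$. Define

$$
\mathcal R_n(P)=\frac1n\int_0^1\nu^2+\frac D{n^2}-\Gamma_n,\qquad
\Gamma_n=\gamma_r\,L^{-1/(2r-1)}\Big(\frac An\Big)^{2r/(2r-1)},
$$

where

$$
\gamma_r=\frac r{r-1}\Big\{\frac r{(r-1)(2r-1)}\Big\}^{1/(2r-1)}.
$$

Equivalently,

$$
\Gamma_n=\frac r{r-1}\,\frac A{nJ},\qquad J=J(A,L)=\Big\{\frac{(r-1)(2r-1)\,nL}{rA}\Big\}^{1/(2r-1)}.\tag{3.1}
$$

The scale of the second-order terms is $\varepsilon_n=Kn^{-2}+n^{-2r/(2r-1)}$.

Let $P_0=P_{0,n}$ be any sequence of laws that satisfy (A1), $np_{0,x}\ge2\ell_n$, and $f_{0,x}\in C^r[0,1]$ with $|f_{0,x}^{(k)}|\le M$ for $0\le k\le r$. A subscript $0$ marks the quantities attached to $P_0$. For $\alpha>0$, put

$$
\mathcal E_n=\{P\in\mathcal P_n:[F-F_0]_r^2\le L\},
$$

$$
\mathcal N_n(\alpha)=\{P\in\mathcal E_n: P\text{ has the cells and propensities of }P_0,\ |dP/dP_0-1|\le\alpha\}.
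$$

When $F_0$ is uniform, the constraint defining $\mathcal E_n$ is simply $[F]_r^2\le L$.

**Theorem 5 (Exact second-order minimax risk).**

*(i) Uniformly over $P\in\mathcal E_n$,*

$$\mathrm{MISE}[F_n^\star]\le\mathcal R_n(P)+o(\varepsilon_n).$$

*(ii) For every $\alpha>0$,*

$$\inf_T\sup_{P\in\mathcal N_n(\alpha)}\{\mathrm{MISE}_P[T]-\mathcal R_n(P)\}=o(\varepsilon_n).$$

*The infimum is over all estimators, which may depend on $r$, $L$ and $P_0$, and hence on the propensities.*

Since $F_n^\star$ uses none of this information, knowing the propensities does not help even at second order.

**Remark 3.** Take $r=2$, $F_0$ uniform, $K$ fixed and $[F]_2^2=L$. The gains in (1.1) and in Theorem 5 are then both multiples of $(A^4/L)^{1/3}n^{-4/3}$, with constants $(27\pi^2/64)^{1/3}\approx1.609$ and $\gamma_2=(16/3)^{1/3}\approx1.747$. So the Bernstein estimator misses the optimal constant for $r=2$. For $r\ge3$ it misses the optimal rate.

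The two second-order terms have opposite signs, which produces a threshold.

**Corollary 6 (Critical number of cells).** *Suppose that $D_0/K$ is bounded away from zero, that $A_0\to A_\infty$, and that $D_0\,n^{-(2r-2)/(2r-1)}\to\kappa\in[0,\infty]$. Let $\kappa^*=\gamma_rL^{-1/(2r-1)}A_\infty^{2r/(2r-1)}$. For all sufficiently small $\alpha$ and then all sufficiently large $n$, the quantity*

$$\inf_T\sup_{P\in\mathcal N_n(\alpha)}\Big\{\mathrm{MISE}_P[T]-\frac1n\int_0^1\nu_P^2\Big\}$$

*is negative if $\kappa<\kappa^*$ and positive if $\kappa>\kappa^*$.*

## 4. Summary and outlook

Under MAR with a discrete covariate, the best second-order term in the MISE is $D/n^2-\Gamma_n$, and one shape-constrained estimator attains it for every integer $r\ge2$ and every $L>0$. For $r=2$, the cost of the cells overtakes the smoothing gain when $K$ is of order $n^{2/3}$.

The results are asymptotic and concern integrated loss. We make no claim about small samples or about pointwise inference with $F_n^\star$. Continuous covariates remain open. Our lower bound does apply to laws that depend on a continuous covariate through a fine partition, since the cell label is then sufficient. A uniform version of (1.1) in that setting must therefore assume some regularity in the covariate.

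## 5. Proofs

### 5.1. Proofs of the asymptotic properties of $\widehat F_n$

Let $\mathcal G$ be the event that $N_x\le2np_x$ and $R_x\ge np_x\pi_x/2$ for all $x$. By Chernoff's inequality,

$$\mathsf P(\mathcal G^c)\le2n\,e^{-\pi_*\ell_n/8}=O(n^{-k})\quad\text{for every }k.\tag{5.1}$$

Put $W_i=\widehat W_i\mathbf 1_{\mathcal G}$, so that $0\le W_i\le4/\pi_*$, and define

$$F_n^\circ(y)=\frac1n\sum_iF_{X_i}(y)+\frac1n\sum_iW_i\{1_y(Y_i)-F_{X_i}(y)\}.\tag{5.2}$$

This is always a CDF, and it equals $\widehat F_n$ on $\mathcal G$. Given $\mathcal D=(X_i,\delta_i)_{i\le n}$, the $Y_i$ are independent with CDFs $F_{X_i}$. The second sum in (5.2) therefore has conditionally independent, centered terms. Hence, for bounded $h$,

$$\mathsf E\int h\,dF_n^\circ=\int h\,dF,\qquad\mathsf{Var}\int h\,dF_n^\circ\ll n^{-1}\max_x\mathsf E_xh^2.\tag{5.3}$$

Let $\Xi_x=\sum_{i:X_i=x}W_i^2=\mathbf 1_{\mathcal G}N_x^2/R_x$ and $\Delta_x=N_x-R_x/\pi_x$. Then

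$$\Xi_x=\mathbf 1_{\mathcal G}\Big(\frac{R_x}{\pi_x^2}+\frac{2\Delta_x}{\pi_x}+\frac{\Delta_x^2}{R_x}\Big).$$

The variable $\Delta_x$ is a sum of $n$ independent, bounded, centered terms, with $\mathsf E\Delta_x^2=np_x(1-\pi_x)/\pi_x$ and $\mathsf E\Delta_x^4\ll(np_x)^2$. On $\mathcal G$ we have $|R_x^{-1}-(np_x\pi_x)^{-1}|\ll(np_x)^{-2}|R_x-np_x\pi_x|$. The Cauchy–Schwarz inequality and (5.1) now give

$$
\mathsf E\,\Xi_x=\frac{np_x}{\pi_x}+\frac{1-\pi_x}{\pi_x^2}+O(\ell_n^{-1/2}),\qquad
\Big\|\Xi_x-\frac{np_x}{\pi_x}\Big\|_2\ll np_x\,\ell_n^{-1/2}.\tag{5.4}
$$

**Proof of Proposition 1.** Conditioning on $\mathcal D$ in (5.2) gives

$$\mathsf E\{F_n^\circ(y)-F(y)\}^2=\frac{\mathsf{Var}\,F_X(y)}n+\frac1{n^2}\sum_x\mathsf E[\Xi_x]\,F_x(y)\{1-F_x(y)\}.$$

Insert (5.4) and integrate. The risks of $F_n^\circ$ and $\widehat F_n$ differ by at most $\mathsf P(\mathcal G^c)$. ∎

### 5.2. Proofs of the asymptotic properties of $F_n^\star$

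We first collect some facts on Legendre polynomials. For $j\ge k$, let $\lambda_{j,k}=(j+k)!/(j-k)!$. The polynomials $e_j^{(k)}$ are orthogonal for the weight $\omega^{2k}$, with squared norms $\lambda_{j,k}$, and $(-1)^k(\omega^{2k}e_j^{(k)})^{(k)}=\lambda_{j,k}e_j$.

If $G$ is bounded and $[G]_k<\infty$, then Taylor's formula and the Cauchy–Schwarz inequality give $G^{(i)}=O(\omega^{-i-1})$ for $i<k$. Integration by parts in $\int\omega^{2k}G^{(k)}e_j^{(k)}$ therefore has no boundary terms, and Bessel's inequality yields

$$\sum_{j\ge k}\lambda_{j,k}\Big(\int Ge_j\Big)^2\le[G]_k^2,\qquad\text{with equality for polynomials.}\tag{5.5}$$

In particular, $[q]_k\ll N^k\|q\|$ for a polynomial $q$ of degree less than $N$. Also, (A3) gives $[F]_1\le M$, so that

$$\sum_{j>n}a_j^2\le M^2n^{-2}.\tag{5.6}$$

For $j\ge1$, let $\psi_j(y)=\int_y^1e_j=\omega^2(y)e_j'(y)/\{j(j+1)\}$, and let $\Psi_b=(\psi_j)_{j\in I_b}$. By Fubini's theorem, $\boldsymbol a_b=\int\Psi_b\,dF$.

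**Lemma 7.** *As $b\to\infty$, $|\Psi_b|^2/d_b\to\omega/\pi$ uniformly on $[0,1]$. Under (A3), $\mathsf E_x\langle v,\Psi_b\rangle^2\ll d_b/b$ for all $x$ and all unit vectors $v$.*

*Proof.* The derivative $e_j'$ is a multiple of the Jacobi polynomial $P_{j-1}^{(1,1)}(2y-1)$. The uniform bound and the Darboux formula for Jacobi polynomials (Szegő, 1975, Theorems 7.32.2 and 8.21.8) give, with $y=\cos^2(s/2)$,

$$j(j+1)\psi_j^2\ll\omega,\qquad j(j+1)\psi_j^2=\frac\omega\pi\{1-\sin((2j+1)s)\}+o(1).$$

The first relation holds on $[0,1]$, and the second uniformly on compact subsets of $(0,1)$. Average them over $I_b$ with the weights $1/\{j(j+1)d_b\}$, which equal $\{1+o(1)\}/(2b+1)$. The sine averages to $o(1)$ on compact subsets, and the first relation controls the neighborhoods of the endpoints. This proves the first claim.

Next, $f_x\le M/\omega^2$ and $\int\psi_j\psi_k\omega^{-2}=\mathbf 1_{\{j=k\}}/\{j(j+1)\}$. Hence $\mathsf E_x\langle v,\Psi_b\rangle^2\le Mb^{-4}\ll d_b/b$. ∎

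The next lemma takes the place of Stein's identity. It requires neither normality nor independence.

**Lemma 8.** *Let $a$ be a vector, $\xi$ a centered random vector, and $\hat t\ge0$ a random variable with mean $t>0$. Suppose that, for some $0\le\eta'\le\eta\le1$,*

$$\mathsf E\langle a,\xi\rangle^2\le\eta^2t|a|^2,\qquad\big\||\xi|^2-t\big\|_2\le\eta t,\qquad\|\hat t-t\|_2\le\eta't.$$

*Put $Z=a+\xi$, $Q=|a|^2+t$ and $w=\min(1,\hat t/|Z|^2)$, with $w=1$ if $Z=0$. Then, for an absolute constant $C$,*

$$\mathsf E|(1-w)Z-a|^2\le\mathsf E|\xi|^2-(1-C\eta)\frac{t^2}Q+C\eta'^2t.$$

*Proof.* Let $U=2\langle\xi,Z\rangle-\hat t$. Since $w|Z|^2\le\hat t$, we have $|\xi-wZ|^2\le|\xi|^2-wU$. It remains to bound $\mathsf E[wU]$ from below. The hypotheses give

$$\mathsf EU\ge(1-2\eta)t,\qquad\|U\|_2\le2\eta\sqrt{tQ}+6t,\qquad\big\||Z|^2-Q\big\|_2\le3\eta\sqrt{tQ}.$$

Let $\bar w=\min\{1,\hat t/\max(|Z|^2,Q/4)\}$. Since $t/Q\le1$,

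$$\Big|\bar w-\frac tQ\Big|\le\frac{4|\hat t-t|}Q+\frac{4t\,\big||Z|^2-Q\big|}{Q^2}.$$

By the Cauchy–Schwarz inequality,

$$\Big|\mathsf E\Big[\Big(\bar w-\frac tQ\Big)U\Big]\Big|\ll\frac tQ\Big(\eta'+\eta\sqrt{t/Q}\Big)\big(\eta\sqrt{tQ}+t\big)\ll\frac{\eta t^2}Q+\eta'^2t.$$

The weights $w$ and $\bar w$ agree outside $\mathcal A=\{|Z|^2<Q/4\}$. We claim that $\mathsf P(\mathcal A)\ll\eta^2t^2/Q^2$. If $Q\le16t$, this follows from Chebyshev's inequality for $|Z|^2-Q$. If $Q>16t$, then on $\mathcal A$ we have $|\xi|\ge|a|-|Z|\ge(\sqrt{15}-2)\sqrt Q/4$. Thus $|\xi|^2-t\ge Q/8$, and the claim follows from Chebyshev's inequality for $|\xi|^2-t$.

On $\mathcal A$ we also have $|U|\le3Q/2+\hat t$. Consequently

$$\mathsf E|(w-\bar w)U|\le\tfrac32Q\,\mathsf P(\mathcal A)+2t\,\mathsf P(\mathcal A)^{1/2}\ll\eta t^2/Q.$$

Combining these bounds with $(t/Q)\,\mathsf EU\ge(1-2\eta)t^2/Q$ proves the lemma. ∎

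**Proof of Proposition 2.** By (5.1), we may construct the estimator from $F_n^\circ$ and $A^\circ=\pi^{-1}\int\omega\,dF_n^\circ\ge0$ in place of $\widehat F_n$ and $\widehat A$. The projection does not increase the distance to $F$, so it suffices to bound the risk of (2.1).

For $b_0\le b\le b_1$, we apply Lemma 8 with

$$a=\boldsymbol a_b,\qquad\xi=\int\Psi_b\,d(F_n^\circ-F),\qquad t=t_b,\qquad\hat t=A^\circ d_b/n.$$

By (5.3) and Lemma 7, $\xi$ is centered, $\mathsf E\langle a,\xi\rangle^2\ll t|a|^2/b$, $\mathsf E\hat t=t$ and $\|\hat t-t\|_2\ll tn^{-1/2}$. It remains to show that $\||\xi|^2-t\|_2=o(t)$, uniformly in $b$.

Let $\mu_x=\mathsf E_x\Psi_b$. By Lemma 7 and Jensen's inequality, $|\mu_x|^2\ll d_b/b$. Write $\xi=\xi'+\xi''$, where

$$\xi'=\frac1n\sum_i(\mu_{X_i}-a),\qquad\xi''=\frac1n\sum_iV_i,\qquad V_i=W_i\{\Psi_b(Y_i)-\mu_{X_i}\}.$$

The summands of $\xi'$ are independent and centered, with squared norms $O(d_b/b)$. Hence $\mathsf E|\xi'|^4\ll t^2/b^2$.

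Given $\mathcal D$, the $V_i$ are independent and centered. Lemma 7 gives $|V_i|^2\ll d_b$ and $\mathsf E[\langle V_i,V_k\rangle^2\mid\mathcal D]\ll d_b^2/b$ for $i\ne k$. Therefore

$$\mathsf{Var}(|\xi''|^2\mid\mathcal D)\ll n^{-4}(nd_b^2+n^2d_b^2/b)\ll t^2/b.$$

By Lemma 7 again,

$$\mathsf E[|\xi''|^2\mid\mathcal D]=\frac1{n^2}\sum_x\Xi_x(\mathsf E_x|\Psi_b|^2-|\mu_x|^2)=\frac{d_b}{n^2}\sum_x\Xi_x\Big\{\frac{\mathsf E_x\omega}\pi+o(1)\Big\}.$$

By (5.4), this is within $o(t)$ of $t$ in the norm $\|\cdot\|_2$. Thus $\||\xi''|^2-t\|_2=o(t)$. The same holds for $\xi$, because $\big||\xi|^2-|\xi''|^2\big|\le|\xi'|^2+2|\xi'||\xi''|$.

Lemma 8 therefore applies with $\eta=o(1)$ and $\eta'\ll n^{-1/2}$. Sum its conclusion over the blocks and use Parseval's identity. The terms $\mathsf E|\xi|^2$, together with the variances of the coefficients with $j<b_0^2$, add up to at most $\mathrm{MISE}[F_n^\circ]$. The terms $\eta'^2t_b$ add up to $O(n^{-2})$, as do the squares of the omitted coefficients, by (5.6). Finally, the blocks $b>b_1$ contribute at most $\sum_{b>b_1}t_b\ll n^{-2}$ to $\Omega_n$. ∎

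**Proof of Corollary 3.** By the Cauchy–Schwarz inequality,

$$|f(y)-f(1/2)|\le[F]_2\Big|\int_{1/2}^y\omega^{-4}\Big|^{1/2}\ll1/\omega(y).$$

Since $f_x\le f/p_x$, the law belongs to $\mathcal P_n$ for large $n$, with suitable constants and $\ell_n=\sqrt n$. Propositions 1 and 2 give $\mathrm{Gain}_n\ge\{1-o(1)\}\Omega_n-O(n^{-2})$. Since $t^2/(t+z)\ge t-z$, every integer $b\ge b_0$ satisfies

$$\Omega_n\ge\frac A{nb^2}-\sum_{j\ge b^2}a_j^2.$$

In case (i), the last sum is $o(b^{-4r})$ by (5.5). Taking $b^2\sim cn^{1/(2r-1)}$ gives $\liminf n^{2r/(2r-1)}\Omega_n\ge A/c$, and $c>0$ is arbitrary. In case (ii), the $a_j$ decay geometrically, and we take $b^2\sim C\log n$ with $C$ large. ∎

**Proof of Corollary 4.** We again work with $F_n^\circ$. It is fixed by the projection, so $\|F_n^\star-F_n^\circ\|\le\|\check F_n-F_n^\circ\|$. In each shrunken block, $|wZ|^2\le\hat t$. For $j>n$, the $j$th coefficient of $F_n^\circ$ has second moment $a_j^2+O(n^{-1}j^{-2})$, by (5.3). With (5.6), we obtain

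$$\mathsf E\|F_n^\star-F_n^\circ\|^2\le A/(nb_0^2)+O(n^{-2})=o(n^{-1}).$$

Moreover,

$$F_n^\circ(y)-F(y)-\frac1n\sum_i\varphi_{1_y}(O_i)=\frac1n\sum_i\Big(W_i-\frac{\delta_i}{\pi_{X_i}}\Big)\{1_y(Y_i)-F_{X_i}(y)\}.$$

Its second moment is at most $n^{-2}\sum_x\mathsf E[\mathbf 1_{\mathcal G}\Delta_x^2/R_x]+O(\mathsf P(\mathcal G^c))\ll K/n^2$, which is $o(n^{-1})$ because $K\le n/\ell_n$. The last assertion follows from the central limit theorem in Hilbert space. ∎

### 5.3. Proofs of the minimax results

**Proof of Theorem 5(i).** By Propositions 1 and 2, it suffices to show that $\Omega_n\ge\{1-o(1)\}\Gamma_n$. Let $J=J(A,L)$, $w(z)=\min(1,z^r)$ and $w_b=w(b^2/J)$. Completing the square gives

$$\frac{t_b^2}{t_b+|\boldsymbol a_b|^2}\ge t_b(2w_b-w_b^2)-w_b^2|\boldsymbol a_b|^2.$$

Since $d_b=\int_{b^2}^{(b+1)^2}z^{-2}dz$, $b_0\to\infty$ and $b_0^2/J\to0$,

$$\sum_{b\ge b_0}t_b(2w_b-w_b^2)\sim\frac A{nJ}\int_0^\infty\frac{2w(z)-w(z)^2}{z^2}\,dz=\frac A{nJ}\,\frac{2r^2}{(r-1)(2r-1)}.$$

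Apply (5.5) to $F-F_0$ with $k=r$, and to $F_0$ with $k=r+1$. Since $\lambda_{j,k}\sim j^{2k}$, the triangle inequality gives $\sum_{j\ge b_0^2}j^{2r}a_j^2\le L+o(1)$. Hence

$$\sum_{b\ge b_0}w_b^2|\boldsymbol a_b|^2\le\frac{L+o(1)}{J^{2r}}\sim\frac A{nJ}\,\frac r{(r-1)(2r-1)}.$$

The difference of the two leading terms is $\Gamma_n$, by (3.1). ∎

**Proof of Theorem 5(ii).** In view of (i), only the lower bound is needed. We may assume that $T$ takes values in $[0,1]$. It suffices to find, within any subsequence, a further subsequence along which the bound holds. By the Arzelà–Ascoli theorem, we may thus assume that $g_0\to g_\infty$ uniformly. Put $A_\infty=\pi^{-1}\int\omega g_\infty>0$. In this proof, $p_x$ means $p_{0,x}$.

Fix $\eta\in(0,1/2)$, and choose the following objects, none of which depends on $n$:

- a polynomial $\beta>0$ on $[0,1]$ with $\pi\omega g_\infty+\eta\le\beta^2\le\pi\omega g_\infty+2\eta$;
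- an integer $m\ge1$ such that the Legendre projections $q_y=\sum_{l=0}^mq_{y,l}e_l$ of $1_y$ satisfy $\int_0^1\|1_y-q_y\|^2dy\le\eta$;
- a smooth, even, compactly supported density $\varpi$ with variance $1$ and Fisher information at most $1+\eta$.

The density $\varpi$ is obtained by smoothly truncating the square root of the normal density and rescaling. Below, implicit constants may depend on $\eta$. All estimates are uniform in $x$, in $y$, and over the support of the prior.

*Step 1: the submodel and the prior.* Write $y=\sin^2(s/2)$ with $s\in[0,\pi]$. The Chebyshev polynomials $\chi_0=1$ and $\chi_j=\sqrt2\cos(js)$ form an orthonormal basis for the measure $d\mu=dy/(\pi\omega)=ds/\pi$. Let $J=J(A_\infty,(1-\eta)L)$ and

$$\rho(z)=\min\{(z^{-r}-1)_+,\ \eta^{-1}z^{-3/2}\},\qquad\rho_j=\rho\Big(\frac{j+1}J\Big),\qquad\tau_j^2=\frac{\rho_j}n.$$

Since $J\ll n^{1/3}$,

$$\sum_j\tau_j\ll Jn^{-1/2}=o(1),\qquad\sum_j\tau_j^2\ll J^{3/2}/n=o(1/J).\tag{5.7}$$

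The parameters are $\theta_j$, for the indices with $\rho_j>0$, and $u_{x,l}$, for $x\le K$ and $1\le l\le m$. Under the prior, the variables $\theta_j/\tau_j$ and $\ell_n^{1/4}u_{x,l}$ are independent with density $\varpi$.

Let $P_u$ have cell probabilities $p_x$, propensities $\pi_x$ and conditional densities

$$f_x^u=f_{0,x}\Big\{1+\sum_{l=1}^mu_{x,l}(e_l-\mathsf E_{0,x}e_l)\Big\}.$$

Its quantities are denoted $\mathsf E^u,\varphi^u,F_u,g_u,\nu_u$. For large $n$ we have $g_u\le\beta^2/(\pi\omega)$. Hence, for every bounded $k$,

$$\mathsf E^u(\varphi_k^u)^2\le\int k^2g_u\le\int(\beta k)^2d\mu.\tag{5.8}$$

Put $h=h_\theta=\sum_j\theta_j\chi_j/\beta$. Let $P_{u,\theta}$ have propensities $\pi_x$ and let $(X,Y)$ have joint density

$$p_xf_x^u(y)\Big\{1+\frac{h(y)-\mathsf E_x^uh}{\pi_x}+\mathsf E_x^uh-\mathsf E^uh\Big\}.$$

By (5.7), $\sup|h|=o(1)$. So this is a probability law for large $n$, and $dP_{u,\theta}/dP_0=1+o(1)$. Considering $\delta=1$ and $\delta=0$ separately shows that the observation $O$ has density $1+\varphi_h^u$ with respect to its law under $P_u$. Direct integration gives

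$$F_{u,\theta}=F_u+G_h,\qquad G_h(y)=\mathsf E^u[\varphi^u_{1_y}\varphi_h^u].\tag{5.9}$$

*Step 2: the prior concentrates on $\mathcal N_n(\alpha)$.* For large $n$, all the constraints except the Sobolev one hold on the whole support. Also $[F_u-F_0]_r\ll\ell_n^{-1/4}$. It remains to control $[G_h]_r$. We have

$$G_h'=g_uh+\sum_xp_xf_x^u\{(1-\pi_x^{-1})\mathsf E_x^uh-\mathsf E^uh\}.$$

If $q$ is a polynomial of degree less than $N$, Leibniz's rule and (5.5) give

$$\Big\|\omega^rG_{q/\beta}^{(r)}-\frac{\omega g_u}\beta\,\omega^{r-1}q^{(r-1)}\Big\|\ll N^{r-2}\|q\|,\qquad[G_{q/\beta}]_r\ll N^{r-1}\|q\|.\tag{5.10}$$

Since $\omega\,d/dy=d/ds$, we have $j^{-k}\omega^k\chi_j^{(k)}=\sqrt2\cos(js+k\pi/2)+O(1/j)$ on compact subsets of $(0,1)$. These functions are bounded in $L^2[0,1]$ by (5.5), and $\omega g_\infty/\beta$ vanishes at both endpoints. By (5.10) and the Riemann–Lebesgue lemma, as $j,n\to\infty$,

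$$j^{2-2r}[G_{\chi_j/\beta}]_r^2\to\int_0^1\frac{\omega^2g_\infty^2}{\beta^2}\le A_\infty.$$

Each fixed $j$ has $\tau_j\to0$. Averaging over $\theta$ for fixed $u$ therefore gives

$$
\mathsf E_\theta[G_h]_r^2=\sum_j\tau_j^2[G_{\chi_j/\beta}]_r^2\le\frac{A_\infty J^{2r-1}}n\int_0^1(z^{r-2}-z^{2r-2})\,dz+o(1)=(1-\eta)L+o(1).
$$

The map $\boldsymbol z=(\theta_j/\tau_j)_j\mapsto[G_h]_r$ is a seminorm. Split the indices into the groups $N/2<j+1\le N$, with $N=1,2,4,\dots$ and $N<2J$. By (5.10) and $dy\le(\pi/2)\,d\mu$,

$$[G_h]_r\ll\sum_NN^{r-1}(J/N)^{3/4}n^{-1/2}|\boldsymbol z|\ll J^{r-1}n^{-1/2}|\boldsymbol z|\ll J^{-1/2}|\boldsymbol z|.$$

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). After rescaling, this shows that, for some $c>0$ and large $n$,

$$\text{the prior probability that }P_{u,\theta}\notin\mathcal N_n(\alpha)\text{ is at most }e^{-cJ}.\tag{5.11}$$

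*Step 3: an information inequality with a data-dependent direction.* Fix $y$, and set

$$c_j=c_j(y)=\int_0^y\beta\chi_j\,d\mu,\qquad v_j=\frac{\rho_jc_j}{1+\rho_j},\qquad k_y=\sum_jv_j\chi_j/\beta.$$

Define the directional derivatives

$$\partial_0=\sum_jv_j\frac\partial{\partial\theta_j},\qquad\partial_x=\sum_{l=1}^mq_{y,l}\frac\partial{\partial u_{x,l}}\quad(1\le x\le K).$$

Let $\sigma_0,\sigma_x$ be the corresponding derivatives of the log-likelihood of one observation, and $\Pi_0,\Pi_x$ those of the log-prior. Put

$$\zeta_x(O)=\mathbf 1_{\{X=x\}}\Big(1-\frac\delta{\pi_x}\Big),\qquad C_x=\frac1{np_x\pi_x}\sum_i\zeta_x(O_i).$$

The propensities are fixed, so $\zeta_x$ has mean zero under every $P_{u,\theta}$. Differentiating this identity shows that

$$\mathsf E_{u,\theta}[\zeta_x\sigma_{x'}]=0\qquad(1\le x\le K,\ 0\le x'\le K).\tag{5.12}$$

From now on, $\mathsf E$ averages over both the prior and the data. Let $\Lambda$ be their joint density, and set

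$$S=\frac1n\Big(\partial_0+\sum_xC_x\partial_x\Big)\log\Lambda.$$

Integrate by parts in the parameters, holding the data fixed. Since $\mathsf E_{u,\theta}C_x=0$, we obtain $\mathsf E[\{T(y)-F_{u,\theta}(y)\}S]=n^{-1}\mathsf E\,\partial_0F_{u,\theta}(y)$. Therefore

$$\mathsf E\{T(y)-F_{u,\theta}(y)\}^2\ge\frac2n\,\mathsf E\,\partial_0F_{u,\theta}(y)-\mathsf ES^2.\tag{5.13}$$

Write $S=S_1+S_2+S_3+S_4$, where

$$S_1=\frac1n\sum_i\sigma_0(O_i),\quad S_2=\frac{\Pi_0}n,\quad S_3=\frac1{n^2}\sum_{i,i'}H(O_i,O_{i'}),\quad S_4=\frac1n\sum_xC_x\Pi_x,$$

and $H(o,o')=\sum_x\zeta_x(o)\sigma_x(o')/(p_x\pi_x)$. Given the parameters, $S_2$ is constant. The other three terms are conditionally centered, by (5.12) in the case of $S_3$. Also $\mathsf ES_1S_4=0$ by (5.12). The right side of (5.13) thus equals $\mathrm I+\mathrm{II}$, where

$$\mathrm I=\frac2n\mathsf E\,\partial_0F_{u,\theta}(y)-\mathsf ES_1^2-\mathsf ES_2^2,\qquad\mathrm{II}=-2\,\mathsf ES_1S_3-\mathsf E(S_3+S_4)^2.$$

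*Step 4: the term* I. We have $\sigma_0=\varphi^u_{k_y}/(1+\varphi^u_h)$, and $\partial_0F_{u,\theta}(y)=\mathsf E^u[\varphi^u_{1_y}\varphi^u_{k_y}]$ by (5.9). Use $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, and average over $\theta$. By (5.7) and (5.8),

$$n\,\mathsf ES_1^2=\mathsf E\,\mathsf E^u\frac{(\varphi^u_{k_y})^2}{1+\varphi^u_h}\le\mathsf E\,\mathsf E^u(\varphi^u_{k_y})^2+o(1/J).$$

Next, $n\,\mathsf ES_2^2\le(1+\eta)\sum_{\rho_j>0}v_j^2/\rho_j$. By (5.8) and Parseval's identity,

$$2\,\mathsf E^u[\varphi^u_{1_y}\varphi^u_{k_y}]-\mathsf E^u(\varphi^u_{k_y})^2=\nu_u^2(y)-\mathsf E^u(\varphi^u_{1_y-k_y})^2\ge\nu_u^2(y)-\sum_{j\ge0}(c_j-v_j)^2.$$

When $\rho_j>0$, we have $(c_j-v_j)^2+v_j^2/\rho_j=c_j^2/(1+\rho_j)$. Consequently

$$n\,\mathrm I\ge\mathsf E\nu_u^2(y)-(1+\eta)\Theta(y)-o(1/J),\qquad\Theta(y)=\sum_{j\ge0}\frac{c_j(y)^2}{1+\rho_j}.\tag{5.14}$$

We may replace $\nu_u^2$ by $\nu_{u,\theta}^2$ in (5.14). Indeed, $\varphi_{1_y}^u$ differs from the efficient influence function under $P_{u,\theta}$ by a constant plus a linear combination of the $\zeta_x$. This difference is orthogonal to that influence function under $P_{u,\theta}$. Hence $\nu_{u,\theta}^2(y)\le\mathsf E^u[(\varphi^u_{1_y})^2(1+\varphi^u_h)]$, and the average of the right side over $\theta$ is $\nu_u^2(y)$.

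Two integrations by parts in the variable $s$ give

$$c_j(y)=\frac{\sqrt2\,\beta(y)\sin(js)}{\pi j}+O(j^{-2}).$$

Thus $|c_j|\ll1/(j+1)$ and $j^2\int_0^1c_j^2\to\pi^{-2}\int_0^1\beta^2\le A_\infty+\eta$. Also

$$\frac1{1+\rho(z)}\le\min(1,z^r)+\eta z^{3/2}\mathbf 1_{\{z<1\}}.$$

Comparing sums with integrals, we obtain

$$\sup_y\Theta(y)\ll\frac1J,\qquad\int_0^1\Theta\le\frac{A_\infty+\eta+o(1)}J\Big(\frac r{r-1}+2\eta\Big).\tag{5.15}$$

*Step 5: the term* II. Let $\bar q_x=q_y-\mathsf E_{0,x}q_y$, which is uniformly bounded. We have $\partial_x\log f_x^u=\bar q_x\{1+o(1)\}$ and $\partial_x\varphi_h^u=(\zeta_x-p_x)\,\mathsf E_{0,x}[h\bar q_x]$. Since $\sup|h|=o(1)$,

$$\big|\sigma_x(O)-\delta\mathbf 1_{\{X=x\}}\bar q_x(Y)\big|\le o(1)\,(\mathbf 1_{\{X=x\}}+p_x).\tag{5.16}$$

The $\zeta_x$ are centered and have disjoint supports, and $\mathsf E_{u,\theta}\zeta_x^2=\{1+o(1)\}p_x(1-\pi_x)/\pi_x$. Since $\mathsf E\Pi_x^2\ll\ell_n^{1/2}$,

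$$\mathsf ES_4^2\ll\frac1{n^2}\sum_x\frac{\ell_n^{1/2}}{np_x}=o(K/n^2).\tag{5.17}$$

Let $O,O'$ be conditionally independent given the parameters. The kernel $H$ is centered in each argument. By (5.12), both $H(O,O)$ and $H(O,O')H(O',O)$ have conditional mean zero. Expanding the sums gives

$$\mathsf ES_3^2=\frac{\mathsf EH(O,O)^2+(n-1)\,\mathsf EH(O,O')^2}{n^3},\qquad\mathsf ES_1S_3=\frac{\mathsf E[\sigma_0(O)H(O,O)]}{n^2}.\tag{5.18}$$

By (5.16), $|H(O,O)|\ll1/p_X$, so $\mathsf EH(O,O)^2\ll\sum_xp_x^{-1}=o(nK)$. The same estimate gives

$$\mathsf E_{u,\theta}H(O,O')^2=\sum_x\frac{\mathsf E_{u,\theta}\zeta_x^2\ \mathsf E_{u,\theta}\sigma_x^2}{p_x^2\pi_x^2}=\sum_x\frac{1-\pi_x}{\pi_x^2}\mathsf{Var}_{0,x}(q_y)+o(K).$$

The densities $f_x^u$ are uniformly bounded and $\beta^2\ge\eta$. Hence $\mathsf E_x^u(1_y-k_y)^2\ll\sum_j(c_j-v_j)^2\le\Theta(y)=o(1)$. With (5.16), this allows us to replace $k_y$ by $1_y$ in the following computation:

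$$
\mathsf E_{u,\theta}[\sigma_0(O)H(O,O)]=\sum_x\frac{\mathsf E^u[\varphi^u_{k_y}\zeta_x\sigma_x]}{p_x\pi_x}=-\sum_x\frac{1-\pi_x}{\pi_x^2}\mathsf{Cov}_{0,x}(1_y,q_y)+o(K).
$$

Here we also used $\delta\zeta_x=-\delta\mathbf 1_{\{X=x\}}(1-\pi_x)/\pi_x$ and $\mathsf E_x^u\bar q_x=o(1)$.

In particular, $\mathsf ES_3^2\ll K/n^2$, so $\mathsf ES_3S_4=o(K/n^2)$ by (5.17). Substitute these estimates in (5.18) and use $2\,\mathsf{Cov}(1_y,q_y)-\mathsf{Var}(q_y)=\mathsf{Var}(1_y)-\mathsf{Var}(1_y-q_y)$. After integration in $y$, we obtain

$$n^2\int_0^1\mathrm{II}\,dy\ge D_0-M\pi_*^{-2}\eta K-o(K).\tag{5.19}$$

*Step 6: conclusion.* By (5.13)–(5.15) and (5.19), the prior mean of $\mathrm{MISE}_P[T]-n^{-1}\int\nu_P^2$ is at least

$$\frac{D_0-M\pi_*^{-2}\eta K}{n^2}-\frac{(1+\eta)(A_\infty+\eta)}{nJ}\Big(\frac r{r-1}+2\eta\Big)-o(\varepsilon_n),$$

uniformly in $T$. On the support of the prior, $A=A_\infty+o(1)$ and $D=D_0+o(K)$. By (3.1), the prior mean of $\mathrm{MISE}_P[T]-\mathcal R_n(P)$ is therefore at least $-\{C\eta+o(1)\}\varepsilon_n$, with $C$ independent of $\eta$.

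This difference is bounded, so by (5.11) the laws outside $\mathcal N_n(\alpha)$ contribute $O(e^{-cJ})=o(\varepsilon_n)$ to its mean. The supremum over $\mathcal N_n(\alpha)$ thus satisfies the same lower bound. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Corollary 6.** For $\alpha\le1/2$, every law in $\mathcal N_n(\alpha)$ satisfies $|A-A_0|\le\alpha A_0$ and $|D-D_0|\ll\alpha K$. By Theorem 5(ii), the quantity in the statement equals

$$D_0n^{-2}-\kappa^*n^{-2r/(2r-1)}+\{O(\alpha)+o(1)\}\varepsilon_n.$$

Since $D_0$ is of exact order $K$ and $\kappa\ne\kappa^*$, the difference of the first two terms is at least a constant multiple of $\varepsilon_n$ in absolute value for large $n$. Its sign is that of $\kappa-\kappa^*$. ∎
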